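\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ax}[1]{\textup{\textbf{(M$_{#1}$)}}}

\begin{document}

\title{Rigidity without smoothness for locally monotone GAI models on enough attributes, and the importance index for $k$-ary games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An importance index is computed from a numerical model, whereas a decision maker often supplies only a ranking. We study how much freedom the ranking leaves to a $p$-additive GAI model, that is, a sum of terms involving at most $p$ attributes each. Our models are continuous, but need be neither differentiable nor globally monotone. We require that every non-extreme indifference class cross a small box on which the model is strictly monotone in $m$ attributes. For $p=2$ and $m=5$, the representation is unique up to an affine transformation unless the preference is additive, and five is optimal. For every $p$ and some $m=O(p^4\log^4p)$, all continuous $p$-additive representations are polynomials of degree at most $p$ in one common utility. This fails for $m=p^2$. We deduce approximate versions for single-peaked $k$-ary games with as many attributes, many levels and steps of comparable size, and hence for their importance index.
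\end{abstract}

\section{Introduction}

In MultiCriteria Decision Analysis (MCDA), importance indices serve to tell a decision maker which attributes drive his or her choices. Ridaoui, Grabisch and Labreuche \cite{RGL} axiomatized such an index for arbitrary $k$-ary games. They had in view the Generalized Additive Independence (GAI) model \cite{Fis} and nonmonotone preferences, such as single-peaked ones.

The index describes the decision maker only if it does not depend on which numerical model was chosen to represent the preference. It is remarked in \cite{RGL} that representations are usually unique up to an affine transformation. For the additive model this is a classical theorem of conjoint measurement \cite{Deb,KLST}, which needs continuity and no differentiability. For GAI models, the cardinal scale is usually imported from lotteries or from preference differences. We ask what the ranking of the alternatives determines by itself.

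It matters here to avoid differentiability. Models built with the Choquet integral are not differentiable, and limits of $k$-ary games with small steps need not be either. We therefore work with continuous models, under an axiom \ax{m} saying that $m$ attributes are locally strictly monotone somewhere at each non-extreme utility level. We obtain three results.
\begin{itemize}
\item Under \ax{5}, a continuous 2-additive model is unique up to a positive affine transformation, unless the preference is additive, in which case the additive model is (Theorem~\ref{T1}). The importance index of the model of least order is thus fixed by the preference, up to a positive factor. With four attributes, even the most important attribute may depend on the model.
\item Under \ax{m(p)}, with an explicit $m(p)=O(p^4\log^4p)$, all continuous $p$-additive representations are polynomials of degree at most $p$ in a single representation (Theorem~\ref{T2}). The main step is that the transformation linking two models is automatically analytic on some interval. Once this is known, $p^2+1$ attributes force its graph onto a polynomial curve, and $p^2$ do not.
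\item With the same numbers of attributes and $k$ large, both statements hold approximately for all single-peaked $k$-ary games whose steps have comparable sizes (Theorem~\ref{T3}).
\end{itemize}

Section~\ref{Spre} fixes the notation, and Section~\ref{Saim} shows what can go wrong. Sections~\ref{Stwo} and~\ref{Sp} treat 2-additive and $p$-additive models. We return to $k$-ary games in Section~\ref{Sint}, and discuss earlier work in Section~\ref{Srel}.

\section{Preliminaries}\label{Spre}

Let $N=\{1,\ldots,n\}$ be the set of attributes, $X=[0,1]^N$ and $L=\{0,\frac1k,\ldots,1\}^N$. The alternative $(b_S,a_{-S})$ agrees with $b$ on $S$ and with $a$ elsewhere. A \emph{line} is obtained by fixing all attributes but one. We write $1_S$ for the characteristic vector of $S$, and $\|\cdot\|$ for the supremum norm.

A \emph{$k$-ary game} is a function $v:L\to\R$ with $v(0)=0$. The importance index of \cite{RGL}, divided by $k^{n-1}$, is
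\[
\phi_i(v)=\frac1{k^{n-1}}\sum_{x_{-i}}\frac{n_0!\,n_1!}{(n_0+n_1+1)!}\big(v(1,x_{-i})-v(0,x_{-i})\big),
\]
where $n_0$ and $n_1$ count the components of $x_{-i}$ equal to $0$ and to $1$. It ignores additive constants, so we apply it to any function on $L$ or $X$. The fraction under the sum equals $\int_0^1t^{n_1}(1-t)^{n_0}dt$. Hence the normalized weights form a probability distribution, whose one-dimensional marginals are the weights of the trapezoidal rule. In particular,
\begin{equation}\label{Elip}
|\phi_i(v)|\le2\|v\|.
\end{equation}

A function on a product set is \emph{$d$-additive} if it is a sum of terms depending on at most $d$ attributes each, and \emph{additive} if $d=1$. Put
\[
\Delta_TF(a,b)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(b_S,a_{-S}).
\]
Then $F$ is $d$-additive if and only if $\Delta_TF=0$ whenever $|T|=d+1$ (see \cite{GL}). In that case, for $|T|=d$, the number $\Delta_TF(a,b)$ depends only on $a_T$ and $b_T$. Pointwise limits preserve $d$-additivity, and the product of a $c$-additive and a $d$-additive function is $(c+d)$-additive.

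From now on $p\ge2$, and $U:X\to\R$ is continuous, nonconstant and $p$-additive, with range $J$. A \emph{representation} is a continuous function $V$ ranking the alternatives as $U$ does. Thus $V=g\circ U$ for a continuous, strictly increasing $g$ on $J$, called the \emph{link}.

\section{Meaningfulness of the index: what can we hope for?}\label{Saim}

Two GAI models of the same preference can disagree about importance, however fine the scales are.

\begin{example}\label{Ex1}
Let $U(x)=(1+10x_1+10x_2)(5+11x_3+x_4)$ and $V=\log U$. Both are 2-additive and strictly increasing. For every $k$ we have $\phi(U)=(110,110,121,11)$. By convexity,
\[
\phi_1(V)=\phi_2(V)\ge\int_0^1\log\frac{11+10t}{1+10t}\,dt>1.11>\frac12\Big(\log\frac{16}5+\log\frac{17}6\Big)\ge\phi_3(V).
\]
Attribute 3 comes first for $U$, but falls behind attributes 1 and 2 for $V$.
\end{example}

\begin{example}\label{Ex2}
Split $n=p^2$ attributes into $p$ groups $N_j$ of size $p$. Then $U=\prod_j(1+\sum_{i\in N_j}x_i)$ and $\log U$ are both $p$-additive, and their link is not algebraic.
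\end{example}

One source of non-uniqueness exists for every $n$. If $W$ is additive and $P,Q$ are polynomials of degree at most $p$, strictly increasing on $W(X)$, then $P(W)$ and $Q(W)$ are $p$-additive models of one preference. The most we can hope for is therefore that, with enough attributes, every link has the form $Q\circ P^{-1}$.

The attributes must count at every utility level, since in a range of utilities where a single attribute is active, the link can be arbitrary. An \emph{$m$-box} is a product of $m$ nondegenerate closed intervals and $n-m$ points on which $U$ is, in each of the $m$ free attributes, either strictly increasing or strictly decreasing. When working in one box, we number these attributes $1,\ldots,m$ and orient them so that $U$ increases.

\begin{quote}
\textbf{Local monotonicity axiom} \ax{m}: every interior point of $J$ is the value of $U$ at a relative interior point of some $m$-box.
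\end{quote}

Clearly \ax{m+1} implies \ax{m}. The axiom covers the motivating example of \cite{RGL}. Call $U$ \emph{single-peaked} if, on each line, it increases strictly up to a peak and then decreases strictly. The peak may depend on the line, and may be an endpoint.

\begin{proposition}\label{Ppeak}
A continuous single-peaked model satisfies \ax{n}.
\end{proposition}
\begin{proof}
The set $Z_i$ of peaks of lines in direction $i$ is closed. An interior point of $X$ outside all the $Z_i$ has a neighborhood which is an $n$-box.

Let $s$ be interior to $J$. The set $\{U=s\}$ meets each line at most twice, so it has measure zero. We can therefore join $\{U<s\}$ to $\{U>s\}$ in the interior of $X$, changing one attribute at a time, with no corner at level $s$. Some segment, say in direction 1, has its endpoints on both sides of this level, and crosses it at a point outside $Z_1$. Near that point $U$ is, say, strictly increasing in $x_1$, and $\{U=s\}$ is the graph of a continuous function of $x_{-1}$.

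Suppose an open piece of this graph lies in $Z_i$, with $i\ne1$. Take two close points $y,z$ in it such that $y_{-1}$ and $z_{-1}$ differ exactly in coordinate $i$. Then $U(y_1,z_{-1})<U(y)=U(z)$ gives $y_1<z_1$, and symmetrically $z_1<y_1$, which is absurd. So each $Z_i$ is nowhere dense in the graph, and some point of the graph avoids them all.\qed
\end{proof}

\section{Uniqueness for 2-additive models}\label{Stwo}

Let $\cH_d$ be the vector space of continuous functions $h$ of bounded variation on $J$ such that $h\circ U$ is $d$-additive on every $m$-box, for every $m$. The identity $\id$ and the links of all $p$-additive representations belong to $\cH_p$, and $\cH_c\cH_d\subseteq\cH_{c+d}$. The next two propositions hold for every $p$.

\begin{proposition}\label{Pcont}
Under \ax{d+1}, a function $h\in\cH_d$ which vanishes on a nondegenerate interval vanishes on $J$.
\end{proposition}
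\begin{proof}
Let $[s_0,s_1]$ be a maximal nondegenerate interval of zeros, and suppose $s_1<\max J$. Take a $(d+1)$-box with an interior point $b$ at level $s_1$. Choose $a$ in the box, strictly below $b$ in each free attribute, with $U(a)>s_0$. All vertices of $[a,b]$ other than $b$ have their levels in $(s_0,s_1)$, and this remains true when $b_1$ is slightly increased. The relation $\Delta_{\{1,\ldots,d+1\}}(h\circ U)(a,b)=0$ then gives $h(U(b))=0$. So $h$ vanishes just to the right of $s_1$, a contradiction. Symmetrically, $s_0=\min J$.\qed
\end{proof}

We cannot differentiate, but we can integrate.

\begin{proposition}\label{Pint}
If $f\in\cH_c$ and $h\in\cH_d$ with $d\ge1$, then the Stieltjes integral $\eta(s)=\int_{s_0}^sf\,dh$ belongs to $\cH_{c+d}$.
\end{proposition}
\begin{proof}
The function $\eta$ is continuous and of bounded variation. Work in an $m$-box, with $F=f\circ U$ and $H=h\circ U$. Fix an attribute $i$ and let $y$ denote the others. Since $U(\cdot,y)$ is continuous and monotone,
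\begin{equation}\label{Eriem}
\eta(U(b_i,y))-\eta(U(a_i,y))=\lim\sum_rF(t_r,y)\big(H(t_{r+1},y)-H(t_r,y)\big),
\end{equation}
over subdivisions $(t_r)$ of $[a_i,b_i]$ with mesh tending to 0. As functions of $y$, the first factor is $c$-additive and the second is $(d-1)$-additive. So the left-hand side is $(c+d-1)$-additive in $y$, for all $i,a_i,b_i$.\qed
\end{proof}

Computing the same difference of $\eta\circ U$ along different attributes yields exact identities. They suffice for $p=2$.

\begin{theorem}\label{T1}
Let $U$ be continuous and 2-additive, and assume \ax{5}.
\begin{enumerate}
\item If there is no additive representation, every 2-additive representation is $\alpha U+\beta$ with $\alpha>0$.
\item Otherwise, the additive representation $W$ is unique up to a positive affine transformation. The 2-additive representations are then the functions $Q(W)$, with $Q$ a polynomial of degree at most 2, strictly increasing on $W(X)$.
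\end{enumerate}
\end{theorem}
\begin{proof}
Fix a 5-box $B$. The restriction of $U$ to $B$ satisfies \ax{5}; let $E$ be its space $\cH_2$. For $f,h\in E$ keep the notation of (\ref{Eriem}), and write $F_{ij}=\Delta_{\{i,j\}}F(a,b)$ and $F_i=\Delta_{\{i\}}F(a,b)$, and likewise for $H$.

\emph{Step 1: two identities.} Apply $\Delta_{\{2,3,4\}}$ to (\ref{Eriem}) with $i=1$. Each term is the product of a 2-additive and an additive function, so only their highest differences contribute. Summing over $r$,
\[
\Delta_{\{1,2,3,4\}}(\eta\circ U)=H_{12}F_{34}+H_{13}F_{24}+H_{14}F_{23}.
\]
Taking $i=2,3,4$ gives three analogous expressions for the same number. Adding those for $i=1,2$ and subtracting those for $i=3,4$, we get
\begin{equation}\label{Ewedge}
H_{12}F_{34}=H_{34}F_{12}\qquad\text{for all }a,b\in B.
\end{equation}
If $F_{12}$ and $H_{12}$ vanish identically, the same computation on attributes 1 and 2 gives $H_1F_2=H_2F_1$. If moreover $f$ is not constant, Proposition~\ref{Pcont} lets us choose $a$ and $b_2$ with $F_2\ne0$. Varying $b_1$, we see that $h-(H_2/F_2)f$ is constant on an interval, hence constant. So the space $E_{12}=\{h\in E:H_{12}\equiv0\}$ has dimension at most 2. All this holds for any numbering of the five attributes.

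\emph{Step 2: the space $E$.} Let $\Lambda_{ij}$ be the span of the linear forms $h\mapsto H_{ij}$ on $E$, as $a$ and $b$ vary. If some $\Lambda_{ij}$ is zero, then $\dim E\le2$. Otherwise (\ref{Ewedge}) shows that the spaces attached to two disjoint pairs are one and the same line. Any two pairs in a set of five elements are joined by a chain of successively disjoint pairs, so all the $\Lambda_{ij}$ coincide. Then $E_{12}$ has codimension 1, and its elements are additive on $B$. In conclusion, either $\dim E\le2$, or $E$ has a basis $1,w,w^2$ with $w\circ U$ additive on $B$.

\emph{Step 3: from $B$ to $X$.} Suppose some 2-additive representation $V=g\circ U$ is not affine in $U$. By Proposition~\ref{Pcont}, the functions $1,\id,g$ are independent on $U(B)$, so they form a basis of $E$. Extend $w$ to $J$ as a linear combination of them. On $U(B)$, $w^2$ is another such combination. The difference lies in $\cH_4$, so the equality holds on $J$. Hence, with $W=w\circ U$, the functions $1,W,W^2$ span the same space as $1,U,V$, and are 2-additive on $X$. By Proposition~\ref{Pcont} again, this space contains every 2-additive representation. As $\id$ is a polynomial in $w$, the function $w$ is injective, and after a change of sign $W$ is a representation.

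We show that $W$ is additive on $X$. Let $a,b$ be the extreme corners of $B$, and let $i,j\in N$ be distinct. Three free attributes of $B$, say $1,2,3$, differ from $i$ and $j$. For $x=(x_i,x_j,a_{-ij})$ and $l\le3$, put $D_l(x)=W(b_l,x_{-l})-W(x)$. The difference $\Delta_{\{1,2\}}W(x,b)$ does not depend on $(x_i,x_j)$, so it is zero. Therefore
\[
\Delta_{\{1,2\}}(W^2)(x,b)=2D_1(x)D_2(x).
\]
The left-hand side does not depend on $(x_i,x_j)$ either, and the right-hand side is nonzero at $x=a$. Thus $D_1D_2$, $D_1D_3$ and $D_2D_3$ are nonzero constants. So is $D_1^2$, and by continuity so is $D_1$. Now $\Delta_{\{1\}}(W^2)=2D_1W+D_1^2$ is additive in $(x_i,x_j)$, whence $\Delta_{\{i,j\}}W=0$. This proves the first assertion.

Finally, if an additive representation $W_0$ exists, then for large $c$ the representations $W_0$ and $(W_0+c)^2$ are 2-additive and not both affine in $U$. So Step 3 applies. Since $W^2$ is not additive, the second assertion follows.\qed
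\end{proof}

By Example~\ref{Ex1}, the theorem is false under \ax{4}.

\section{Uniqueness for $p$-additive models}\label{Sp}

For general $p$, we first show that $\cH_d$ is small, then that links are analytic on some interval, and finally that they are polynomially parametrized.

The following inequalities are known from the study of Boolean functions: the first is the argument of Nisan and Szegedy \cite{NS}, and the second follows \cite{KT,ABK}. Nonnegative weights $\lambda_S$ on nonempty sets are \emph{balanced} if $\sum_{S\ni i}\lambda_S=1$ for every $i$.

\begin{lemma}\label{Lmarkov}
Let $F:\{0,1\}^m\to[-1,1]$ be $d$-additive, and let $(\lambda_S)$ be balanced. Then
\[
\Big|\sum_i\big(F(1_{\{i\}})-F(0)\big)\Big|\le2d^2,\qquad\Big|\sum_S\lambda_S\big(F(1_S)-F(0)\big)\Big|\le8d^2.
\]
\end{lemma}
\begin{proof}
Let $\bar F$ be the multilinear extension of $F$. The polynomial $\bar F(t,\ldots,t)$ has degree at most $d$ and is bounded by 1 on $[0,1]$. By Markov's inequality, its derivative at 0 is at most $2d^2$ in absolute value. This is the first bound.

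For a positive integer $q$, form a list $S_1,S_2,\ldots$ containing each $S$ exactly $\lfloor q^2\lambda_S\rfloor$ times. With $T_{2q}$ the Chebyshev polynomial, put
\[
\theta(t)=\tfrac12-\tfrac12T_{2q}\big(1-t(1-\cos\tfrac\pi{2q})\big).
\]
Then $\theta(0)=0$, $\theta(1)=1$, and $0\le\theta\le1$ on $[0,q^2]$. The function $G(y)=\bar F\big((\theta(\sum_{r:\,i\in S_r}y_r))_i\big)$ of the binary variables $y_r$ is $2qd$-additive and bounded by 1. It satisfies $G(0)=F(0)$ and $G(1_{\{r\}})=F(1_{S_r})$. Apply the first bound to $G$, divide by $q^2$ and let $q\to\infty$.\qed
\end{proof}

We also need two topological results.
\begin{itemize}
\item The KKMS theorem \cite{Sha}. Let closed sets $C_S$, $\emptyset\ne S\subseteq\{1,\ldots,m\}$, be given in the unit simplex of $\R^m$. Suppose that, for each $T$, the face spanned by $T$ is covered by the $C_S$ with $S\subseteq T$. Then there are balanced weights such that the $C_S$ with $\lambda_S>0$ have a common point.
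\item The zigzag theorem \cite{CFPTT}. Every $r$-dimensional subspace of $\R^q$ contains a vector $z$ with $\|z\|=1$ and $z_{i_j}=(-1)^j$ for some $i_1<\cdots<i_r$.
\end{itemize}

\begin{proposition}\label{Pdim}
Let $d\ge1$. Under \ax{16d^4+1}, we have $\dim\cH_d\le16d^4$.
\end{proposition}
\begin{proof}
Put $m=16d^4+1$ and $m_0=2d^2$. Identify an $m$-box with $[0,1]^m$, and write $b_S$ for $(b_S,0_{-S})$. Let $s=U(0)$ and $s'=\min_iU(1_{\{i\}})>s$.

Consider a subspace of $\cH_d$ of finite dimension $r\ge2$. By Proposition~\ref{Pcont}, its restriction to $[s,s']$ also has dimension $r$. Apply the zigzag theorem on finer and finer finite subsets of $[s,s']$ and pass to the limit. We obtain $h\in\cH_d$ with $|h|\le1$ on $[s,s']$, and points $t_1<\cdots<t_r$ of this interval with $h(t_j)=(-1)^j$. Choose $t\in\{t_1,t_2\}$ with $|h(t)-h(s)|\ge1$. Note that $t>s$.

We first find a point $b$ such that
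\begin{equation}\label{Eb}
U(b)=s',\qquad U(b_S)\le t\quad\text{whenever }|S|\le m_0.
\end{equation}
For $x$ in the unit simplex, $\max_{|S|\le m_0}U(\rho x_S)$ increases strictly from $s$ to at least $s'$ as $\rho$ goes from 0 to $1/\max_ix_i$. Let $b(x)=\rho x$ be the point where it equals $t$. This point depends continuously on $x$. Put $C_S=\{x:U(b(x)_S)=t\}$ if $|S|\le m_0$, and $C_S=\emptyset$ otherwise. If $x\in C_S$ is supported by $T$, then $S\cap T\neq\emptyset$ and $x\in C_{S\cap T}$. So the KKMS theorem gives a point $b=b(x)$ and balanced weights carried by sets with $|S|\le m_0$ and $U(b_S)=t$. Their total is at least $m/m_0>8d^2$. If $U(b)\le s'$, the function $h\circ U$ on the vertices of $[0,b]$ contradicts the second bound of Lemma~\ref{Lmarkov}. Hence $U(b)>s'$, and scaling $b$ down gives (\ref{Eb}).

Let $\mu_j=\max_{|S|=j}U(b_S)$. We claim that, for $j>m_0$, the interval $[\mu_{j-1},\mu_j]$ contains at most one of $t_1,\ldots,t_r$. Otherwise it contains a point $t'$ with $|h(t')-h(\mu_j)|\ge1$. Take $S$ attaining $\mu_j$. For each $i\in S$ we have $U(b_{S\setminus i})\le t'\le U(b_S)$. So lowering coordinate $i$ of $b_S$ to some $c_i\in[0,b_i]$ brings the utility to exactly $t'$. On the cube obtained from $b_S$ by making any subset of these $j$ changes, $h\circ U$ is bounded by 1. The first bound of Lemma~\ref{Lmarkov} gives $j\le2d^2$, a contradiction.

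By (\ref{Eb}), these $m-m_0$ intervals cover $t_2,\ldots,t_r$. Hence $r\le m-m_0+1\le16d^4$.\qed
\end{proof}

The dimension thus grows polynomially in $d$, while Proposition~\ref{Pint} produces exponentially many functions. Let $\ell$ be the least positive integer with $2^\ell>8(p\ell)^4$, and put
\[
m(p)=16(p\ell)^4+1=O(p^4\log^4p).
\]

\begin{proposition}\label{Pana}
Under \ax{m(p)}, every $g\in\cH_p$ is analytic on some open interval.
\end{proposition}
\begin{proof}
Consider the iterated integrals of Chen \cite{Chen}, indexed by words $\omega$ in the letters 0 and 1:
\[
Y_\emptyset=1,\qquad Y_{\omega0}(s)=\int_{s_0}^sY_\omega(t)\,dt,\qquad Y_{\omega1}(s)=\int_{s_0}^sY_\omega\,dg.
\]
By Proposition~\ref{Pint}, those of length at most $\ell$ belong to $\cH_{p\ell}$. There are $2^{\ell+1}-1>16(p\ell)^4$ of them, so they are linearly dependent. Take a nontrivial relation $\sum c_\omega Y_\omega=0$ whose longest word is as short as possible. It implies the equality of measures
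\[
A\,ds+B\,dg=0,\qquad A=\sum c_{\omega0}Y_\omega,\quad B=\sum c_{\omega1}Y_\omega.
\]
If $B$ vanished identically, so would $A$. By minimality all $c_{\omega0}$ and $c_{\omega1}$ would be zero, and then $c_\emptyset$ too. So $B$ has no zero on some open interval. There $g$ is continuously differentiable, with $g'=-A/B$. The $Y_\omega$ of length at most $\ell$ then solve the system $Y'_{\omega0}=Y_\omega$, $Y'_{\omega1}=-Y_\omega A/B$, whose right-hand side is rational in the unknowns. They are therefore analytic, and so is $g=g(s_0)+Y_1$.\qed
\end{proof}

The model $U$ itself may still be nondifferentiable. In the next proof we replace it by an infinitesimal model with the same link. Call a set \emph{definable} if it is described by a first-order formula involving polynomials and analytic functions restricted to compact intervals. We use the following facts \cite{DM}. The members of a definable family are unions of a bounded number of connected analytic submanifolds. A definable family of nonempty sets, indexed by an interval, has an analytic selection on some subinterval.

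A parametrization $(P,Q)$ of a plane curve is \emph{proper} if $t$ is a rational function of $P(t)$ and $Q(t)$. By L\"uroth's theorem for polynomials \cite{Sch}, a polynomially parametrized curve has a proper polynomial parametrization with no larger degrees, unique up to an affine change of parameter.

\begin{proposition}\label{Pcurve}
Assume \ax{p^2+1}, and let $g\in\cH_p$ be analytic on some open interval. Then the whole graph of $g$ lies on a curve $\{(P(t),Q(t)):t\in\R\}$, properly parametrized by real polynomials of degree at most $p$.
\end{proposition}
\begin{proof}
Put $m=p^2+1$, and let $I$ be any open interval such that $g$ is analytic near its closure.

\emph{Step 1: an infinitesimal model.} Consider algebras $R=R_1\otimes\cdots\otimes R_m$, where $R_i$ is either the algebra of real functions on $k_i$ levels, or $\R[\epsilon_i]/(\epsilon_i^2)$. In the second case we call attribute $i$ \emph{infinitesimal}. An element $u\in R$ is a multilinear polynomial in the $\epsilon_i$, whose coefficients are functions on a finite grid. Its \emph{values} are those of its constant term. It is $d$-additive if it is a sum of tensors with at most $d$ factors different from 1. If its values lie in $I$, Taylor's formula defines $g(u)\in R$. Call $u$ a \emph{solution} if
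\begin{itemize}
\item its values lie in $I$ and are distinct along each line of the grid;
\item the coefficient of each monomial $\epsilon_i$ vanishes nowhere;
\item both $u$ and $g(u)$ are $p$-additive.
\end{itemize}
We show by induction on $j$ that, for all $k_{j+1},\ldots,k_m$, there is a solution whose infinitesimal attributes are $1,\ldots,j$. For $j=0$, restrict $U$ to a grid in a small $m$-box.

For the induction step, fix $k_{j+1},\ldots,k_m$, and let $R'$ be the product of the factors other than $R_j$. For a solution $u_1\in R'$, let $Z(u_1)$ be the set of solutions $u\in R'$ such that $u-u_1$ and $g(u)-g(u_1)$ are $(p-1)$-additive. This is a definable family, so each member is a union of at most $K$ connected analytic manifolds, for some $K$. By induction there is a solution with $j-1$ infinitesimal attributes and $k_j=K+1$. Fixing the level of attribute $j$ gives elements $u_1,\ldots,u_{K+1}$ of $Z(u_1)$. Two of them lie on the same manifold, and their values differ at every grid point. The value at each grid point is therefore a nonconstant analytic function on this manifold. Hence there are a point $u$ of the manifold and a tangent vector $\dot u$ at $u$ with no zero value. Differentiating along the manifold shows that $\dot u$ and $g'(u)\dot u$ are $(p-1)$-additive. Since $g(u+\epsilon_j\dot u)=g(u)+\epsilon_jg'(u)\dot u$, the element $u+\epsilon_j\dot u$ is the required solution.

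For $j=m$ we obtain a solution $s+\nu_1+\cdots+\nu_p$, where $s\in I$ and $\nu_r$ is homogeneous of degree $r$ in the $\epsilon_i$. No coefficient of $\nu_1$ is zero, so $\nu_1^m\ne0$.

\emph{Step 2: a polynomial curve with high contact.} Write
\[
g(s+\xi_1t+\cdots+\xi_pt^p)=\sum_{r\ge0}c_r(s;\xi)\,t^r.
\]
If $\xi_j$ is given weight $j$, then $c_r$ is a homogeneous polynomial of weight $r$ in $\xi$. At the point $s$ of Step 1, $c_r(s;\nu_1,\ldots,\nu_p)=0$ for all $r>p$.

Suppose that $c_{p+1},\ldots,c_{2p}$ have no common zero in $\C^p\setminus\{0\}$. Then they form a regular sequence, and the quotient of $\C[\xi]$ by their ideal has Hilbert series $\prod_{j=1}^p(1-z^{p+j})/(1-z^j)$ (see \cite{Sta}). This is a polynomial of degree $p^2<m$. So $\xi_1^m$ belongs to the ideal, and $\nu_1^m=0$, a contradiction.

\emph{Step 3: the contact is exact.} Steps 1 and 2 apply to every subinterval of $I$. The set of $s$ for which a nonzero common zero $\xi$ exists is thus dense in $I$. Being definable, it contains an interval, and on a smaller one we can choose $\xi(s)$ analytically. Extend $g$ holomorphically, put $P(s,t)=s+\sum_j\xi_j(s)t^j$, and write $g(P)=Q+G$, where $Q$ collects the terms of degree at most $p$ in $t$. Then $G=O(t^{2p+1})$. The Jacobian of $P$ and $g(P)$ vanishes, so
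\[
P_sG_t-P_tG_s=P_tQ_s-P_sQ_t.
\]
The right-hand side has degree at most $2p-1$ in $t$. If $G$ were not identically zero, it would have a lowest term $\gamma(s)t^e$ with $e\ge2p+1$. As $P_s(s,0)=1$, the left-hand side would contain the term $e\gamma(s)t^{e-1}$, which is impossible. Hence $g(P)=Q$.

\emph{Step 4: the whole graph.} Fix $s$. As $P(s,\cdot)$ is a nonconstant polynomial, an arc of the graph of $g$ lies on the complex curve $C$ parametrized by $(P,Q)$. This curve has an equation $\Phi=0$ of degree at most $p$. The real and imaginary parts of $\Phi(\id,g)$ lie in $\cH_{p^2}$ and vanish on an interval. By Proposition~\ref{Pcont}, the whole graph lies on $C$.

Having infinitely many real points, $C$ is stable under conjugation. Choose a proper polynomial parametrization in which two real points with a unique preimage have parameters 0 and 1. The conjugate parametrization differs from it by an affine map fixing 0 and 1, so $P$ and $Q$ are real. All but finitely many points of the graph have a unique parameter, which is then real. The others belong to the image of $\R$ too, because this image is closed.\qed
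\end{proof}

By Example~\ref{Ex2}, the number $p^2+1$ in this proposition is optimal. We can now prove the general result.

\begin{theorem}\label{T2}
Let $U$ be continuous and $p$-additive, and assume \ax{m(p)}. There is a representation $W$ such that every $p$-additive representation, including $U$, is a polynomial of degree at most $p$ in $W$.
\end{theorem}
\begin{proof}
\emph{Step 1: one link.} Let $g\in\cH_p$, and take $(P,Q)$ from Propositions~\ref{Pana} and~\ref{Pcurve}. Outside a finite subset of $J$, the parameter $w(s)$ of the point $(s,g(s))$ is a rational function of $s$ and $g(s)$, and is continuous. It is bounded and injective, since $P(w(s))=s$. At an exceptional point $s_0$, its cluster values on each side form a connected set of roots of $P-s_0$. So it has one-sided limits $w_-$ and $w_+$. We must exclude $w_-\ne w_+$, that is, a change of branch at a multiple point of the curve.

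Let $e=\deg P$, and let $\cB_K\subseteq\R[t]$ be spanned by the $P^\alpha Q^\beta$ with $0\le\alpha\le K$ and $0\le\beta<e$. By properness, $Q$ has degree $e$ over $\R(P)$, so $\dim\cB_K=e(K+1)$. Each $f\in\cB_K$ has degree at most $eK+(e-1)p$. Moreover $f(w)$, read as a polynomial in $s$ and $g(s)$, belongs to $\cH_{p(K+p)}$.

The space $\cB_p$ and the space of its derivatives have total dimension $2e(p+1)-1$, inside a space of smaller dimension $2ep-p+1$. So there is $f\in\cB_p$ with $0\ne f'\in\cB_p$. Let $H$ be a primitive of $(f')^2$. It is a strictly increasing polynomial of degree less than $4ep$. By Proposition~\ref{Pint}, $h=\int f'(w)\,d(f(w))$ belongs to $\cH_{4p^2}$. Fix the constant so that $h=H(w)$ just to the left of $s_0$. Just to the right, continuity gives $h=H(w)+c$, with $c=H(w_-)-H(w_+)$.

The spaces $\cB_{5p}$ and $H\cB_{5p}$ have total dimension $10ep+2e$, and consist of polynomials of degree less than $10ep$. So $A_1H=A_2$ for some nonzero $A_1,A_2\in\cB_{5p}$. The function $A_1(w)h-A_2(w)\in\cH_{10p^2}$ vanishes just to the left of $s_0$. As $m(p)>10p^2$, it vanishes on $J$. Just to the right of $s_0$ it equals $cA_1(w)$. Hence $c=0$ and $w_-=w_+$.

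Thus $w$ extends to a continuous, strictly monotone function on $J$, with $\id=P(w)$ and $g=Q(w)$. In particular $g$ is analytic outside a finite set.

\emph{Step 2: all links at once.} The space $\cH_p$ is finite-dimensional by Proposition~\ref{Pdim}. On an interval $I$ where all its elements are analytic, they generate a finite extension $\mathbb K$ of $\R(s)$. There are finitely many intermediate fields, and each proper one meets $\cH_p$ in a proper subspace. So the $g\in\cH_p$ with $\R(s,g)=\mathbb K$ span $\cH_p$.

Take two of them, with parameters $w$ and $\tilde w$. Then $\R(w)=\mathbb K=\R(\tilde w)$, so the parameters are related on $I$ by a M\"obius map. This map is affine, because $s$ is a polynomial in each of them. We may therefore assume that $w=\tilde w$ on $I$, with the same polynomial $P$. Now $P$ is strictly monotone on the overlapping intervals $w(J)$ and $\tilde w(J)$, hence on their union. So $w=\tilde w$ on $J$. By linearity, every element of $\cH_p$ is a polynomial of degree at most $p$ in $w$. Take $W=\pm w\circ U$.\qed
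\end{proof}

Together with the construction of Section~\ref{Saim}, this identifies the links that occur under \ax{m(p)}. They are exactly the maps $Q\circ P^{-1}$, where $P$ and $Q$ have degree at most $p$ and are strictly increasing on a common interval.

\section{Interpretation for $k$-ary games}\label{Sint}

On a finite grid, a ranking without ties is preserved by small perturbations of the game, so uniqueness can only be approximate. Call a game $u$ \emph{$\kappa$-regular} if, on every line, its successive increments $\delta_1,\ldots,\delta_k$ satisfy $|\delta_j|\le\kappa/k$, and there is an index $\hat\jmath$ such that
\[
\delta_j\ge1/k\ \text{ for }j<\hat\jmath,\qquad\delta_j\le-1/k\ \text{ for }j>\hat\jmath.
\]
Up to the choice of unit, this says that $u$ is single-peaked or monotone, with steps of comparable size. Within these bounds the steps may vary arbitrarily. A game $v$ is \emph{compatible} with $u$ if it is $p$-additive, $\|v\|\le1$, and $u(x)<u(y)$ implies $v(x)\le v(y)$.

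\begin{theorem}\label{T3}
Fix $p$ and $n$, with $n\ge5$ if $p=2$ and $n\ge m(p)$ if $p\ge3$. For all $\kappa,\varepsilon>0$ there is $k_0$ such that the following holds for every $k\ge k_0$ and every $\kappa$-regular $p$-additive $k$-ary game $u$.
\begin{enumerate}
\item There is $w:L\to\R$, with the same ranking as $u$, such that every compatible game is within $\varepsilon$ of a polynomial of degree at most $p$ in $w$.
\item If $p=2$, either every compatible game is within $\varepsilon$ of a nonnegative multiple of $u$, or $u$ and all compatible games are within $\varepsilon$ of polynomials of degree at most 2 in a single additive game.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose one assertion fails for a sequence of games $u_k$ with $k\to\infty$. These games are uniformly Lipschitz, so a subsequence converges uniformly to a continuous $p$-additive function $U$ on $X$. It is single-peaked, with slopes at least 1 in absolute value on each side of the peaks. By Proposition~\ref{Ppeak}, it satisfies \ax{n}.

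Let $v_k$ be any game compatible with $u_k$. We claim that a subsequence converges uniformly to a constant or to a $p$-additive representation. Put $g_k(s)=\max\{v_k(x):u_k(x)<s\}$, with $\max\emptyset=-1$. This function is nondecreasing, and
\[
g_k(u_k(x))\le v_k(x)\le g_k(s)\qquad\text{for all }s>u_k(x).
\]
By Helly's theorem, we may assume that $g_k\to g$ pointwise on $\R$. Call $x\in X$ \emph{good} if $g$ is continuous at $U(x)$. If grid points $x^k$ tend to a good point $x$, then $v_k(x^k)\to g(U(x))$.

On each line, all but countably many points are good. Given any $x$, we can thus choose $y_1,\ldots,y_{p+1}$ successively so that $(y_S,x_{-S})$ is good for every nonempty $S\subseteq\{1,\ldots,p+1\}$. If $x^k\to x$, the relation $\Delta_{\{1,\ldots,p+1\}}v_k=0$ expresses $v_k(x^k)$ through values at grid points tending to these good points. So $v_k(x^k)$ has a limit $V(x)$ which does not depend on the sequence $x^k$. As $X$ is compact, $V$ is continuous and the convergence is uniform. Also $V$ is $p$-additive.

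By \ax{n}, each interior level $s$ contains a point which is a limit of good points both from higher and from lower levels. Continuity of $V$ gives $g(s-)=g(s+)$, so all points at interior levels are good. These points are dense. Hence $V=g\circ U$ on $X$, once $g$ is redefined by continuity at the ends of $J$. By Proposition~\ref{Pcont}, $g$ is constant or strictly increasing on $J$. This proves the claim.

By Theorem~\ref{T1} or~\ref{T2}, every such limit is a polynomial of degree at most $p$ in a fixed representation $W=\psi\circ U$. Extend $\psi$ to a continuous, strictly increasing function on $\R$, and put $w_k=\psi\circ u_k$. If the first assertion fails, there are compatible games $v_k$ farther than $\varepsilon$ from all these polynomials in $w_k$, contrary to the claim.

Let $p=2$. In the first case of Theorem~\ref{T1}, every limit is $\alpha U$ with $\alpha\ge0$, since it vanishes at 0. So the first alternative holds for large $k$. In the second case, the second alternative holds for large $k$, with the additive representation, normalized to vanish at 0 and restricted to $L$. Both cases contradict the choice of $u_k$.\qed
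\end{proof}

By (\ref{Elip}), the importance vectors of all compatible games lie within $2\varepsilon$ of the span of $\phi(w),\ldots,\phi(w^p)$. For $p=2$, unless $u$ is nearly a quadratic function of an additive game, they lie within $2\varepsilon$ of the ray spanned by $\phi(u)$. In this sense the ranking alone determines the index.

\section{Related works}\label{Srel}

The index of \cite{RGL} was developed further, with an absolute and a continuous version, in \cite{GLR19}. Both papers take the numerical model as given. The non-uniqueness studied in \cite{GL,GLR22} is of another kind: it concerns the ways of splitting a fixed function into terms.

The uniqueness theorem for additive conjoint measurement \cite{Deb,KLST} corresponds to $p=1$, where $p^2+1=2$ essential attributes are needed. Fishburn \cite{Fis} and Bacchus and Grove \cite{BG} base GAI models on lotteries, and Engel and Wellman \cite{EW} on preference differences, so that a cardinal scale is available from the start. For rankings of sure alternatives, Qin and Rommeswinkel \cite{QR} treat conditionally additive forms such as $f(x,z)+g(y,z)$, and Timonin \cite{Tim} treats the Choquet integral. These works exploit attributes which do not interact, at least conditionally or on part of the domain. In our setting all pairs of attributes may interact everywhere.

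When $U$ and $V$ are polynomials in $x$, the existence of a common $W$ is a classical extension of L\"uroth's theorem \cite{Sch}. For smooth functions, differential criteria for removing interactions by a change of scale are classical in statistics \cite{Scheffe}. Here the terms of the model are only continuous, and the regularity of the link has to be proved.

\section{Conclusion}

For continuous GAI models that are locally monotone in enough attributes, the ranking leaves only a polynomial change of scale. In the 2-additive case five attributes suffice, and the model of least order has an importance index determined by the preference, up to a positive factor.

Two questions remain open. For $p\ge3$, the least $m$ for which Theorem~\ref{T2} holds under \ax{m} lies between $p^2+1$ and $m(p)$, and our $m(p)$ is far too large for applications. Proposition~\ref{Pcurve} suggests that the lower bound is the true value. Also, Theorem~\ref{T3} rests on compactness, and gives no estimate of the number $k_0$ of levels.

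\end{document}
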